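# QPS-r: One Iteration Guarantees Exactly 50% Throughput, and Two Guarantee More

Claude

*Autonomous unpublished manuscript*

## Abstract

An input-queued switch has very little time in which to match its inputs to its outputs. QPS-r does so with $r$ iterations of queue-proportional sampling, in which each output accepts the proposal from the longest queue. Gong, Xu, Liu and Maguluri proved that it is stable at loads below 50%. Their simulations show 63% or more for a single iteration, and their analysis gives no credit for further iterations.

We ask what load QPS-r can guarantee over all switch sizes and all bounded i.i.d. arrivals. For one iteration the answer is exactly 50%. For every $\rho>1/2$ we construct a (very large) switch and independent Bernoulli arrivals, with all port loads below $\rho$, under which the total queue length of QPS-1 tends to infinity almost surely. With two or more iterations the guarantee is strictly higher: QPS-r is stable up to load 54% for $r=2$, 53% for $r=3$, and 52% for every $r\ge2$. We do not claim that these three constants are sharp.

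## 1. Introduction

A high-radix crossbar switch must compute a new matching every few nanoseconds. Algorithms that do a constant amount of work per port are therefore attractive, provided that their throughput can be guaranteed whatever the traffic pattern and the switch size.

### 1.1 The Gap between 50% and 63%

QPS-r, due to Gong, Xu, Liu and Maguluri [1], is such an algorithm. In each of $r$ iterations, every unmatched input proposes to an output sampled in proportion to its queue lengths, and every unmatched output accepts the longest queue proposed to it. It is proved in [1] that a single iteration matches the 50% guarantee of maximal matchings.

That analysis leaves two gaps. First, the throughputs of QPS-1 measured in [1] range from 63.4% to 75.1%. The smallest is close to $1-1/e$, the fraction of outputs that receive a proposal when all inputs propose uniformly. This suggests that the true guarantee is $1-1/e$. Second, additional iterations help in simulations, but the authors of [1] note that they could not derive a stronger bound for any $r>1$.

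### 1.2 What the Second Iteration Buys

Let $\rho^*(r)$ be the supremum of the numbers $\rho$ such that QPS-r is stable for every switch size and every bounded i.i.d. arrival process with port loads at most $\rho$. We prove that
$$\rho^*(1)=\tfrac12,\qquad \rho^*(2)\ge0.54,\qquad \rho^*(3)\ge 0.53,\qquad \rho^*(r)\ge0.52\ \text{ for all } r\ge2 .$$

Thus the bound of [1] is exact for QPS-1. In our example a wave of backlog travels around a ring of ports and grows on each lap. The switch is far larger than any real one. It rules out a better size-independent guarantee, and it does not conflict with simulations at 64 ports.

The bounds for $r\ge2$ rest on a quadratic departure inequality, which replaces the linear one of [1]. To our knowledge, they are the first guarantees above 50% for QPS-r. They concern stability only, and we prove no delay bound above 50%.

Section 2 gives the model. Section 3 treats $r\ge2$ and Section 4 treats $r=1$, with the longer proofs in the appendices. Section 5 discusses related work, and Section 6 concludes.

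## 2. Background on Crossbar Scheduling

### 2.1 Input-Queued Crossbar Switch

We call the $N$ input ports *rows* and the $N$ output ports *columns*. Row $i$ keeps a virtual output queue (VOQ) of length $q_{ij}$ for each column $j$. We write $Q=(q_{ij})$, $R_i=\sum_jq_{ij}$, $Q_{*j}=\sum_iq_{ij}$, and $\|Q\|$ for the total length.

In each slot a matching is chosen, one packet leaves each matched VOQ, and new packets arrive. As in [1], arrivals are bounded, independent across VOQs, and i.i.d. over time, with means $\lambda_{ij}$. The *load* is the largest row or column sum of $(\lambda_{ij})$. The switch is *stable* if, from every state, the expected time until the next visit to the empty state is finite.

### 2.2 The QPS-r Algorithm

For a nonempty row let $p_{ij}=q_{ij}/R_i$. In each of $r$ iterations, every nonempty unmatched row $i$ proposes to one column, drawn independently with probabilities $p_{ij}$. Sampling is with replacement. Every unmatched column that receives proposals accepts the one with the largest $q_{ij}$, breaking ties uniformly at random.

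The process $Q(t)$ is a Markov chain. At loads below 1, a run of slots without arrivals leads from any state to the empty state.

### 2.3 Fluid Limits

We use fluid limits [7, 9]. Fix a horizon $H$ and a scale $M$. For each VOQ, consider the cumulative arrivals and the cumulative departures decided in each iteration. A sample path is *typical* if, during the first $HM$ slots, each of these stays within $M^{2/3}$ of the sum of its one-step conditional expectations. By Azuma's inequality,
$$\mathbf P[\text{the path is not typical}]\le \exp(-\Omega(M^{1/3})),\tag{1}$$
uniformly in the initial state.

Take typical paths with $M\to\infty$ and $Q(0)/M$ bounded. Along a subsequence, $Q(\lfloor Mt\rfloor)/M$ converges uniformly to a Lipschitz function, called a *fluid limit*. We use the same symbols $q_{ij},R_i,p_{ij}$ for it.

The scaled partial sums of any finitely many bounded per-slot quantities also converge along a subsequence. We call the derivatives of their limits *rates*. On typical paths, arrivals and departures have the same rates as their conditional expectations. If $\mu_{ij}$ is the departure rate, then
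$$\dot q_{ij}=\lambda_{ij}-\mu_{ij},\qquad \mu_{ij}\ge0,\qquad \sum_i\mu_{ij}\le1,\qquad\sum_j\mu_{ij}\le1.\tag{F1}$$

Statements about derivatives hold at almost every time. We often use the fact that two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. In particular, all functions attaining a maximum have the same derivative as the maximum.

## 3. Throughput Analysis for Two or More Iterations

### 3.1 Why Does a Second Iteration Help?

In a fluid limit of QPS-r with $r\ge2$, let $\beta_j$ be the rate at which column $j$ is matched during the first two iterations.

**Lemma 1 (Quadratic departure inequality).** *Whenever $R_i>0$,*
$$1-\sum_j\mu_{ij}\le\sum_jp_{ij}\beta_j^2 .$$

With $\beta_j$ in place of $\beta_j^2$, this would give only the 50% bound. The square gains nothing if each $\beta_j$ alternates between 0 and 1. Section 3.3 therefore adds a second ingredient: proportional sampling keeps a loaded column from staying idle.

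### 3.2 Proof of Lemma 1

Fix a time $t$, let $\mathcal K=\{k:R_k(t)>0\}$, and fix $i\in\mathcal K$. Consider a slot near $Mt$. Give each nonempty row an infinite i.i.d. list of columns, whose successive items are its proposals. Give each column a random ranking for breaking ties.

Delete row $i$ and run the first iteration. Let $E_j$ be the event that some row of $\mathcal K\setminus\{i\}$ proposes to $j$. Let $J$ consist of the first items of all remaining rows and the second items of the rejected rows of $\mathcal K\setminus\{i\}$. We claim that
$$\mathbf P[E_j,\ l\in J]\le\mathbf P[E_j]\,\mathbf P[l\in J]\qquad(l\ne j).\tag{2}$$

We may assume $\mathbf P[E_j]<1$. Remove the initial run of $j$'s from the list of each row in $\mathcal K\setminus\{i\}$. The new lists have the original law conditioned on the complement of $E_j$. This operation preserves $l\in J$ in each of the three possible cases:

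- A first item $l$ remains a first item.
- A row rejected at a column other than $j$ keeps its list and is still rejected there.
- A row of $\mathcal K$ whose list began with $j,l$ now proposes to $l$ first.

Hence $\mathbf P[l\in J\mid E_j^c]\ge\mathbf P[l\in J]$, which is (2).

Now restore row $i$, and let $j,l$ be its first two items. Except with a probability that vanishes in the limit, $q_{ij}(t)$ and $q_{il}(t)$ are positive, so row $i$ beats every row outside $\mathcal K$ at these columns. If it fails twice, then $E_j$ occurs. Also $l\in J$, because a rejected row does not affect the first iteration for the others.

Write $p_j=p_{ij}$. The probabilities $p_j$ and $b_j=\mathbf P[E_j]$ are continuous functions of the fluid state near $t$. Let $b'_j\ge b_j$ be the rate of $\mathbf P[j\in J]$. By (2),
$$1-\sum_j\mu_{ij}\le\sum_{j\ne l}p_jp_lb_jb'_l+\sum_jp_j^2b_j\le\sum_jp_jb'_j\big[(1-p_j)b'_j+p_j\big].$$
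The second step uses $2b_jb'_l\le (b'_j)^2+(b'_l)^2$.

Adding a row never turns a first-iteration rejection into an acceptance. So every column of $J$, and the first item of row $i$, is matched within two iterations. Hence $\beta_j\ge(1-p_j)b'_j+p_j\ge b'_j$, and the lemma follows. ∎

### 3.3 Throughput Analysis

**Theorem 1.** *For every $N$ and every arrival process as in Section 2.1, QPS-r is stable in each of these cases: (I) $r\ge2$ and the load is at most $0.52$; (II) $r=3$ and the load is at most $0.53$; (III) $r=2$ and the load is at most $0.54$.*

*Proof.* Let $\rho$ be the stated bound on the load, and let $\kappa>0$ satisfy $\kappa(2+\rho)\le1$. In a fluid limit define
$$\Delta_{ij}=(\kappa\lambda_{ij}R_i-q_{ij})_+,\qquad \tilde Q_j=Q_{*j}+\tfrac12\sum_i\Delta_{ij},\qquad z_j=\rho-\tfrac{d}{dt}\tilde Q_j,\qquad\beta_0=1-e^{-\kappa\rho}.$$
Call a VOQ *lean* if $\Delta_{ij}>0$. Since $\dot R_i\le\rho$, a lean VOQ satisfies
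$$\dot\Delta_{ij}\le\mu_{ij}-(1-\kappa\rho)\lambda_{ij}.\tag{3}$$
We will show at the end of the proof that
$$z_j\ge\max(\beta_j,\beta_0).\tag{4}$$

On $[\beta_0,1]$ we have $z^2\le(1+\beta_0)z-\beta_0$. Taking $z=\min(z_j,1)$ gives $\beta_j^2\le(1+\beta_0)z_j-\beta_0$. Consider the Lyapunov function
$$L=\tfrac12\sum_iR_i^2+\tfrac12(1+\beta_0)\sum_j\tilde Q_j^2 .$$
Lemma 1 gives $\sum_iR_i\dot R_i\le(\rho-1)\|Q\|+\sum_jQ_{*j}\beta_j^2$. Therefore
$$\dot L\le\big[\rho-(1+\beta_0)(1-\rho)\big]\|Q\|+\tfrac12(1+\beta_0)(\rho-\beta_0)\sum_{i,j}\Delta_{ij}.\tag{5}$$

In case (I) take $\kappa=0.39$, so that $\beta_0\approx0.1836$. The bracket in (5) is below $-0.048$. Since $\sum\Delta_{ij}\le\kappa\rho\|Q\|$, the last term is at most $0.041\|Q\|$.

In cases (II) and (III) take $\kappa=0.28$ and $\kappa=0.39$, so that $\beta_0\approx0.1379$ and $\beta_0\approx0.1899$ respectively. In both cases the bracket is below $-0.004$, and $\kappa(r+\rho)<1$. A lean VOQ has $\mu_{ij}\le rp_{ij}\le r\kappa\lambda_{ij}$. By (3), every $\Delta_{ij}$ therefore vanishes from time $\kappa\|Q(0)\|/(1-\kappa(r+\rho))$ on.

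So in all cases $\dot L\le-0.004\|Q\|$ after a time proportional to $\|Q(0)\|$. As $L=O(\|Q\|^2)$, there is an $H$ such that every fluid limit with $\|Q(0)\|=1$ is zero at time $H$. By (1) and the boundedness of arrivals,
$$\mathbf E_x\big\|Q(\lfloor H\|x\|\rfloor)\big\|=o(\|x\|)\qquad\text{as }\|x\|\to\infty.$$

We apply the multi-step Foster criterion [8, Theorem 2.2.4]. It gives finite expected hitting times of a finite set if a function $V\ge0$ satisfies $\mathbf E_xV(Q(k(x)))\le V(x)-\varepsilon k(x)$ outside that set, for some $\varepsilon>0$ and positive integers $k(x)$, and these expectations are finite inside it. Take $V=\|\cdot\|$. The empty state is reachable from every state, so the switch is stable.

It remains to prove (4). In column $j$, let $s$ and $\mu'$ be the total arrival and departure rates of the lean VOQs. Let $y$ and $\mu''$ be those of the other VOQs in nonempty rows. VOQs in empty rows have $\mu_{ij}=\lambda_{ij}$. Since $1-\kappa\rho\ge2\kappa$, inequality (3) gives
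$$z_j\ge(\rho-y-s)+\kappa s+\tfrac12\mu'+\mu''.\tag{6}$$
Let $x\le\kappa s$ be the sum of $p_{ij}$ over the lean VOQs.

In the first two iterations, the lean VOQs are served at rate at most $\min(2x,\mu')\le\kappa s+\mu'/2$. The empty rows are served at rate at most $\rho-y-s$. So (6) gives $z_j\ge\beta_j$.

In the first iteration, positive VOQs beat those of empty rows. Column $j$ thus serves nonempty rows at rate at least $1-e^{-\kappa y-x}$, of which at most $x$ goes to lean VOQs. By (6),
$$z_j\ge(\rho-y-s)+(\kappa s-x)+1-e^{-\kappa y-x}\ge1-e^{-\kappa\rho},$$
because $1-e^{-u}$ is 1-Lipschitz on $u\ge0$. ∎

## 4. Throughput Analysis for One Iteration

**Theorem 2.** *For every $\rho>1/2$ there are a switch size $N$ and independent Bernoulli arrivals of load below $\rho$ such that, under QPS-1, $\|Q(t)\|\to\infty$ almost surely from every initial state.*

QPS-1 is stable at every load below $1/2$ [1, Corollary 1]. Hence Theorem 2 gives $\rho^*(1)=1/2$.

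### 4.1 Preliminaries

**The traffic.** Fix $\gamma\in(1/2,0.55]$ with $\gamma<\rho$, and put $\epsilon=2\gamma-1$. We will choose an integer $K\ge7$, and then an integer $d$ sufficiently large in terms of $\gamma$, $\rho$ and $K$. Let
$$\delta=d^{-5},\qquad n_k=d^{6(K-k)},\qquad m_k=dn_k\qquad(0\le k\le K).$$

The ports form layers $A_0,\dots,A_K,B_0,\dots,B_K$, in cyclic order. A layer of index $k$ has $m_k$ rows and $n_k$ columns. Each row has two kinds of VOQs:

- One *home* VOQ, of rate $\gamma/d$, goes to a column of its own layer. Each column is the home of $d$ rows.
- One *guest* VOQ goes to each column of the preceding layer. Its rate is $\gamma/n_{k-1}$ if $k\ge1$, and $\delta/m_0$ if $k=0$.

All other rates are zero, and we ignore those VOQs. Unused columns make the switch square. The guests at any column have total rate at most $\delta$, so the load is at most $\gamma+\gamma/d<\rho$.

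For a row $i$ of index $k$, let $v_i$ be its home length and $u_i=R_i-v_i$ its total guest length. For a guest put $y_{ij}=n_{k-1}q_{ij}$, where $n_{-1}=1$. Thus $u_i$ is the average of the $y_{ij}$. Let $C_j$ be the total length of the home VOQs at column $j$.

**Fluid equations.** For a set $S$ of nonempty rows, put $\Pi_j(S)=\prod_{i\in S}(1-p_{ij})$. Every fluid limit of QPS-1 satisfies (F1) and the following.

- **(F2)** If $q_{ij}>0$ for all $i\in S$, and $S'=\{k\notin S:q_{kj}\ge\min_{i\in S}q_{ij}\}$, then $\sum_{i\in S}\mu_{ij}\ge\Pi_j(S')(1-\Pi_j(S))$.
- **(F3)** If all rows of $S$ are nonempty, then $\sum_{i\in S}\mu_{ij}\le1-\Pi_j(S)$.
- **(F4)** There are $\pi_{ij}\ge0$ with $\sum_j\pi_{ij}\le1$, equal to $p_{ij}$ when $R_i>0$, such that $\mu_{ij}\le\pi_{ij}\Pi_j(\{k:q_{kj}>q_{ij}\})$.

Indeed, strict inequalities between fluid lengths persist in nearby slots. Column $j$ serves $S$ if some row of $S$ proposes to it and no row of $S'$ does. It serves $S$ only if some row of $S$ proposes to it. It serves $i$ only if $i$ proposes to it and no longer VOQ does; here $\pi_{ij}$ is the rate of the proposal probability.

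A *fluid solution* is a nonnegative Lipschitz function satisfying (F1)–(F4). This class is invariant under time shifts and under scaling time and space together.

### 4.2 Why Does QPS-1 Fail above 50%?

Three effects combine.

1. A row with a blocked VOQ wastes most of its proposals on it. Its other VOQs then grow until they are sampled often enough. So one congested column gives long home VOQs to all rows of $B_0$.
2. Long VOQs have priority. A backlogged layer takes a fraction $\gamma$ of the slots at its columns. The rows of the next layer succeed with probability $1-\gamma<\gamma$, so they fill up. From $B_2$ on, each layer outlasts its predecessor by a factor of at least $\gamma/(1-\gamma)$.
3. When the guests of $B_K$ drain, the proposals of its rows concentrate on their common home column. That column becomes congested and starts $A_0$.

We make this precise with an *ideal profile*. Here $f_k$ will approximate $u_i$ and $c_k$ will approximate $C_j$ in layer $B_k$. The function $a_k$ will approximate the probability that a column of $B_k$ is left to its guests.

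Let $\phi(c,f)=e^{-c/f}$, with $\phi(c,0)=0$. Given $T>0$, put $T_1=T$ and $c_1\equiv0$. Recursively, let $a_k=1-\gamma+\dot c_k$ on $(0,T_k)$ and $a_k=1$ afterwards, and set
$$f_{k+1}(t)=\max_{0\le s\le t}\int_s^t(\gamma-a_k),\qquad \dot c_{k+1}=\gamma-1+\phi(c_{k+1},f_{k+1}),\qquad c_{k+1}(0)=0.\tag{7}$$
The differential equation runs until $c_{k+1}$ returns to zero. Call that time $T_{k+1}$, and put $c_{k+1}=0$ afterwards.

By induction, $c_k$ is linear on $[0,T]$ and $0\le c_k(t)\le0.8\epsilon t$. To see this, assume it for $k$. On $[0,T_k]$ we get
$$f_{k+1}=\epsilon t-c_k\in[0.2\epsilon t,\epsilon t].$$
After $T_k$, the function $f_{k+1}$ falls from $\epsilon T_k$ at rate $1-\gamma$, and vanishes from time $\gamma T_k/(1-\gamma)$ on. If $f_{k+1}=bt$ on $[0,T]$, then $c_{k+1}=xbt$ there, where $x>0$ solves $xb=\gamma-1+e^{-x}$. The solution continues, and stays positive, while $f_{k+1}>0$. It decreases whenever $c_{k+1}>0.8f_{k+1}$, since $e^{-0.8}<0.45$. This completes the induction and shows that $T_{k+1}\ge\gamma T_k/(1-\gamma)$.

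For the last layer let $x=c_K/f_K$. We have $x\le4$ up to time $T_{K-1}$. Afterwards, while $f_K>0$,
$$f_K\dot x=e^{-x}-(1-\gamma)(1-x)\ge\gamma e^{-x},\qquad\text{so}\qquad e^x\ge\ln(\epsilon T_{K-1}/f_K).$$
Hence $x$ first reaches 100 at a time $t^*>T_{K-1}$, and $f_K(t^*)\ge\epsilon T_{K-1}\exp(-e^{100})$. Since $T_{K-1}/T$ grows geometrically in $K$, we can fix $K\ge7$ so that
$$c_K(t^*)=100f_K(t^*)\ge3T.\tag{8}$$
The whole profile scales with $T$, and $f_K(t)/t$ is bounded away from zero on $(0,t^*]$.

Put $\eta=(\ln d)^{-2}$. For $b>0$, let $\mathcal S_A(b)$ be the set of states in which every layer other than $A_K$ is empty, the single column $h$ of $A_K$ has $C_h=1$, and the rows of $A_K$ satisfy
$$u_i\ge0.01-b\eta,\qquad y_{ij}\le0.01+b\eta,\qquad v_i\le bd^{-3/4}.$$
Define $\mathcal S_B(b)$ symmetrically.

**Lemma 2.** *For $d$ large, there are $\omega,c_0,H_0>0$ with the following property. Every fluid solution starting within distance $\omega$ of $\mathcal S_A(1/2)$ reaches $c\,\mathcal S_B(1/2)$, for some $c\ge3/2$, by time $H_0$. Its norm is at least $c_0$ until then. The same holds with $A$ and $B$ exchanged.*

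*Proof.* See Appendix C, which builds on Appendices A and B. ∎

### 4.3 Proof of Theorem 2

Say that a state is *$A$-good at scale $M$* if $Q/M$ is within distance $\omega$ of $\mathcal S_A(1/2)$. Define $B$-good likewise.

For large $M$, every typical path from an $A$-good state is, after scaling, within $\min(\omega,c_0/2)$ on $[0,H_0]$ of a fluid solution covered by Lemma 2. Otherwise a sequence of counterexamples would have a subsequence converging to such a solution. So the path reaches, without emptying, a state that is $B$-good at some scale $M'\ge3M/2$.

Apply the strong Markov property at the first such time, and repeat. By (1), the failure probabilities sum to less than $1/2$ if the first scale is large. Hence there is a state $x$, with all used VOQs nonempty, from which the chain has positive probability of never emptying.

The state $x$ is reachable from the empty state. In the first slot, let every used VOQ receive a packet. To increase a chosen VOQ by one, let its row propose elsewhere, let an arrival replace each departure, and let one packet arrive at the chosen VOQ. This has positive probability, since every row has at least two used VOQs.

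The empty state is therefore transient. Every state leads to it, so every state is transient, and $\|Q(t)\|\to\infty$ almost surely. ∎

## 5. Related Work

**Queue-proportional sampling.** QPS was introduced in [2] to strengthen other algorithms. The closest work to ours is [1], which supplies the lower bound in $\rho^*(1)=1/2$. Our Lyapunov function modifies the quadratic one used there, which goes back to Neely [6]. The sliding-window variant [3] and its adaptation to optical networks [4] reach about 90% in simulations by carrying partial matchings across slots. Our theorems do not cover those algorithms.

**Other low-complexity guarantees.** Maximal matchings guarantee 50% [5]. In wireless networks, constant-time random access policies [13, 14] have guarantees of up to one half under matching constraints. Sanghavi, Bui and Srikant [15] exceed one half with constant overhead by improving the previous slot's matching. QPS-r starts each slot from scratch.

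**Instability examples.** Maximum size matching can be unstable below full load [16], and [17] gives speedup lower bounds for classes of priority algorithms. Circulating waves of growing backlog are due to Kumar and Seidman [10] and Rybko and Stolyar [9]. Bramson [11] used long chains of stations to obtain instability at low load. We borrow both ideas. Here every packet is served only once, so the wave must travel through the sampling and accepting rules. The first effect in Section 4.2 is akin to head-of-line blocking [18]. The geometric mean in Lemma 5 is in the spirit of the entropy functions used for proportional sharing in [12].

## 6. Conclusion

Over all switch sizes and bounded i.i.d. arrivals, QPS-1 guarantees exactly 50% throughput, whereas every QPS-r with $r\ge2$ guarantees at least 52%. The exact values of $\rho^*(r)$ for $r\ge2$ remain open. So do the existence of size-independent delay bounds for QPS-r above 50%, and the size of the smallest switch on which QPS-1 fails below load $1-1/e$.

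## Appendix A. How a Layer Drains

The appendices concern fluid solutions for the traffic of Section 4.1. Implied constants depend only on $\gamma$ and $K$, except in $O_d(\cdot)$. A quantity is *negligible* if it is $O(d^{-c})$ for some $c=c(\gamma,K)>0$. Negligible quantities are $o(\eta)$, which will keep errors from accumulating between laps.

Let $\alpha_j^\ell=\Pi_j(S)$, where $S$ consists of the home rows of $j$ with $v_i>\ell$. Put $\alpha_j=\alpha_j^0$. If all home rows of $j$ have $u_i\ge\underline u\ge0$ and $R_i\le\bar R$, where $\bar R>0$, then
$$\phi(C_j,\underline u)\le\alpha_j\le\alpha_j^\ell\le\phi\big((C_j-d\ell)_+,\bar R\big).\tag{9}$$
Always $\dot C_j\ge\gamma-1$. By (F2) and (F3),
$$\begin{aligned}\dot C_j&\le\gamma-1+\alpha_j^\ell&&\text{if all guests at $j$ have length at most }\ell,\\ \dot C_j&\ge\gamma-1+\alpha_j&&\text{if all home rows of $j$ are nonempty.}\end{aligned}\tag{10}$$

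Fix a layer of index $k$. Let $U=\max y_{ij}$ and $Z=\max v_i$, taken over its rows. Let $m^+$ be the number of rows in the next layer, and put $\vartheta=1/(d^2m^+)$. Each guest of the next layer has rate at most $\delta/m^+=d^{-3}\vartheta$. For such a guest put $w_{ij}=\min(q_{ij},\,2q_{ij}-\vartheta R_i)$. The layer's Lyapunov function is
$$W=\max\Big(U,\ \tfrac d2Z,\ \tfrac d2\max w_{ij}\Big).$$
If $W=0$, the layer is empty. The last term accounts for guests that propose often enough to obstruct the layer.

**Lemma 3.** *When $W>0$:*

*(a) If $W=\frac d2w_{ij}$ for some $i,j$, then $\dot W\le-\vartheta/8$.*

*(b) Otherwise, if $W=\frac d2Z$, then $\dot W\le\gamma/2-0.99\,W/(U+\max_jC_j)\le-1/20$.*

*When $U>0$:*

*(c) If $k\ge1$ and $U/n_{k-1}$ exceeds every home length in the preceding layer, then $\dot U\le\gamma-(1-\delta)U/(U+Z)$.*

*(d) If $k=0$, $U\ge Z$, and $h$ is the column of the preceding layer, then $m_0\dot U\le\delta-(1-2^{-m_0})\alpha_h$.*

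*Proof.* For (a) and (b), put $z=2W/d$. Call a VOQ *tight* if its value $v_i$ or $w_{ij}$ equals $z$. Take a column containing a tight guest in (a), or a tight home VOQ in (b). A guest with $w_{ij}<q_{ij}$ has $p_{ij}<\vartheta$. So the proposal probabilities of all such guests at this column sum to at most $d^{-2}$.

Suppose first that a tight guest has $q_{ij}>z$. Then $p_{ij}>\vartheta/2$, and every VOQ at least as long is a guest of the kind just described. By (F2), $\mu_{ij}\ge(1-d^{-2})\vartheta/2$. Since $\dot R_i\ge\gamma/d-1$,
$$\dot z=2\dot q_{ij}-\vartheta\dot R_i\le\vartheta(2d^{-3}+d^{-2}-\gamma/d)\le-\vartheta/(4d).$$

Otherwise all tight VOQs in the column have length $z$. Say $s$ of them are home VOQs and $g$ are guests. The odds $p/(1-p)$ are at least $z/U\ge2/d$ for the former and at least $\vartheta$ for the latter. If $\xi$ is any lower bound on the sum of these odds, (F2) shows that the tight VOQs are served at total rate at least $(1-d^{-2})\xi/(1+\xi)$.

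For (a), take $\xi=2s/d+g\vartheta\le2+d^{-2}$. The service rate is at least $0.33\xi$ and the arrival rate is at most $0.275\xi$. So $(s+g)\dot z\le-\xi/20$, and $\dot z\le-\vartheta/20$.

For (b), $g=0$. Take $\xi=sZ/U$, allowing $\xi=\infty$, and use $sZ\le C_j$ and $U+C_j\le3W$.

For (c) and (d), let $s$ guests attain $U$ in one column. In (c), each has $p_{ij}\ge p:=U/(n_{k-1}(U+Z))$, and $sp\le\delta$. Their total service rate is at least $1-(1-p)^s\ge(1-\delta)sp$. In (d), each has $p_{ih}\ge1/2$. Their total service rate is at least $\alpha_h(1-2^{-s})\ge\alpha_h(1-2^{-m_0})s/m_0$. Dividing by $s$ proves both claims. ∎

Put $\delta'=\delta/(1-2^{-m_0})$. A layer of index $k\ge1$ is *free* when the preceding layer is empty. A layer of index 0 is *free* when $\alpha_h\ge\delta'$, with $h$ as in (d).

**Lemma 4.**

*(i) Always $\dot W\le\gamma$, and $\dot W\le\delta/m_0$ if $k=0$. While the layer is free, $W$ does not increase.*

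*(ii) If the layer is free, with $\alpha_h\ge2\delta$ when $k=0$, then a positive $W$ falls at rate at least $\delta/(2m_0)$. If $k=0$ and $\alpha_h=1$, it falls at rate at least $1/(2m_0)$.*

*(iii) Let $k\ge1$. Suppose that, on an interval starting at $s$, the layer is free and the guests of the next layer have length at most $H\delta/m^+$. Then, on that interval, $W=0$ from time $s+20W(s)+4H/d^2$ on.*

*(iv) In (iii), suppose also that $W(s)\le dH$ and $U+\max_jC_j\le\nu H$ throughout, where $\nu\ge1/d$. Then $W=0$ from time $s+O(\nu H\ln d)$ on.*

*Proof.* If neither (a) nor (b) applies, then $W=U$ and $Z\le2U/d$. Parts (i) and (ii) follow from Lemma 3, noting that $\vartheta=d^4/m_0$ when $k=0$.

In (iii), case (a) cannot occur above the level $dH\delta/(2m^+)$, so there $W$ falls at rate at least $1/20$. Below that level it falls at rate at least $\vartheta/8$, which takes time at most $4H/d^2$.

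In (iv), case (b) applies whenever $W>\nu H$ and gives $\dot W\le-W/(2\nu H)$. Once $W\le\nu H$, apply (iii). ∎

## Appendix B. How Backlog Passes to the Next Layer

**Lemma 5.**

*(i) If $u_i\ge\xi>0$ on $[s,t]$, then $v_i\ge\xi/(4d)$ on $[s+\xi,t]$.*

*(ii) Let row $i$ have index $k\ge1$. Put $n=n_{k-1}$ and $G=(\prod_jy_{ij})^{1/n}\le u_i$. For $\ell>0$, let $\bar\alpha^\ell$ be the average of $\alpha_j^\ell$ over the columns of the preceding layer. Then*
$$G(t)-G(s)\ge\int_s^t\Big(\gamma-\bar\alpha^\ell-\frac{G}{n\ell}\Big).$$
*The last term can be omitted if all guests of row $i$ stay at length at most $\ell$.*

*Proof.* (i) While $v_i\le\xi/(4d)$, (F4) gives $\dot v_i\ge\gamma/d-1/(4d)>1/(4d)$.

(ii) By (F4), $\mu_{ij}\le\pi_{ij}(\alpha_j^\ell+\mathbf 1\{q_{ij}>\ell\})$. Where $G>0$, it is locally Lipschitz and
$$\dot G\ge\frac Gn\sum_j\frac{\gamma}{y_{ij}}-\frac{G}{nR_i}\sum_j\big(\alpha_j^\ell+\mathbf 1\{q_{ij}>\ell\}\big).$$
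The first term is at least $\gamma$ by the AM–GM inequality. Also $G\le R_i$, and at most $R_i/\ell$ guests exceed $\ell$. This proves the inequality on each component of $\{G>0\}$.

At almost every time with $G=0$, some guest has length zero and positive departure rate. By (F4) the row is then empty. So $\gamma/n=\mu_{ij}\le\pi_{ij}\alpha_j^\ell$ for all its guests, and Cauchy–Schwarz gives $\gamma\le\bar\alpha^\ell$. The integrand is thus nonpositive almost everywhere on $\{G=0\}$. Summing over the components finishes the proof. ∎

Suppose that $B_0,\dots,B_K$ and $A_0$ are empty at time 0. Fix $T$ and a horizon $H$. On $[0,H]$, the VOQs of these layers satisfy $q_{ij}\le\lambda_{ij}H$. In particular, the guests at the columns of $B_k$ have length at most $\ell_k:=H\delta/m^+$, which equals $H/n_k$ for $k<K$.

For $k\ge1$, say that $B_k$ *tracks the profile* on $[0,H]$ if, for some negligible $\nu$:

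- **(T1)** $\big|\int_0^t(\alpha_j^\ell-a_k)\big|\le\nu H$ for all $t\le H$, all its columns $j$, and $\ell\in\{0,\ell_k\}$.
- **(T2)** It is empty at all times in $[T_k+\nu H,H]$.

**Lemma 6.** *If $1\le k<K$ and $B_k$ tracks the profile on $[0,H]$, then so does $B_{k+1}$. Moreover, for a negligible $\nu'$ independent of $T$ and $H$, layer $B_{k+1}$ satisfies on $[0,H]$*
$$u_i\ge f_{k+1}-\nu'H,\qquad y_{ij}\le f_{k+1}+\nu'H,\qquad|C_j-c_{k+1}|\le\nu'H.$$

*Proof.* Rescale so that $H=1$, and assume $\nu\ge1/d$. Write $f=f_{k+1}$ and $c=c_{k+1}$.

*Rows.* Lemma 5(ii) with $\ell=\ell_k$, together with (T1) and (7), gives $u_i\ge f-2\nu$.

For the upper bound, put $e_j=\int_0^t(\alpha_j-a_k)$ and $Y=\max_{i,j}(y_{ij}+e_j)$. Suppose $Y\ge\sqrt\nu$, and consider the guests attaining $Y$ in one column $j$. They are the longest guests in that column. Their common value $y$ satisfies $y\ge U-2\nu$ and $y\ge\sqrt\nu-\nu$. Hence $R_i\le y+3\nu$ and $p_{ij}\ge(1-4\sqrt\nu)/n_k$.

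By (F2), as in Lemma 3(c), their average service rate is at least $\alpha_j(1-O(\sqrt\nu))/n_k$. So $\dot Y\le\gamma-a_k+O(\sqrt\nu)$ whenever $Y\ge\sqrt\nu$. By (7), $Y\le f+O(\sqrt\nu)$. Thus $u_i$, $R_i$ and $U$ are all within a negligible $\nu_1\ge\nu$ of $f$.

*Columns.* The function $\phi$ is nonincreasing in its first argument, and its gradient at $(c,f)$ is $O(1/(c+f))$. Let $j$ be a column of $B_{k+1}$. By (9), whenever $C_j+f\ge\sqrt{\nu_1}$,
$$\alpha_j^\ell=\phi(C_j,f)+O(\sqrt{\nu_1})\qquad\text{for }\ell\in\{0,\ell_{k+1}\}.\tag{11}$$

If $C_j-c\ge\sqrt{\nu_1}$, then (10) and (11) give $\dot C_j\le\dot c+O(\sqrt{\nu_1})$. This includes times after $T_{k+1}$, when $\phi(C_j,0)=0$. If $c-C_j\ge\sqrt{\nu_1}$, then
$$\dot C_j\ge\gamma-1+\phi\big(c,(f-\nu_1)_+\big)\ge\dot c-O(\sqrt{\nu_1}).$$
So $|C_j-c|\le\nu_2$ for a negligible $\nu_2\ge\sqrt{\nu_1}$.

*Tracking.* After time $T_{k+1}+\nu$, the layer is free and $U+\max_jC_j$ is negligible. Also $W\le1$. Lemma 4(iv) gives (T2).

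We have $f\ge0.2\epsilon t$ on $[0,T_k]$. On $[T_k,T_{k+1}]$ we have $c+f\ge(1-\gamma)^2(T_{k+1}-t)$. This holds because $\dot c\le\gamma$, and first $f$ and then $c$ falls to zero at rate $1-\gamma$. So $c+f\ge\sqrt{\nu_2}$ on $[0,T_{k+1}]$ outside a set of negligible length. At such times (11) gives
$$\alpha_j^\ell=\phi(c,f)+O(\sqrt{\nu_2})=a_{k+1}+O(\sqrt{\nu_2}).$$
Once the layer has emptied after $T_{k+1}$, we have $\alpha_j^\ell=1=a_{k+1}$. This proves (T1). ∎

## Appendix C. Proof of Lemma 2

Let $h$ and $h'$ be the columns of $A_K$ and $B_K$. Let $H^*$ be one plus the value of $t^*$ for $T=3$.

Steps 1–5 treat a solution starting in $\mathcal S_A(1)$, during a period of length at most $H^*$. Initially $W=0$ in every layer except $A_K$. For $A_{K-1}$ this holds because the guests of $A_K$ have $p_{ij}\le2d^{-6}<\vartheta/2$.

**Step 1: column $h$ becomes congested.** The estimates in this step hold as long as
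$$\text{all home VOQs of }A_{K-1}\text{ have length at most }d^{-7}.\tag{12}$$

Put $g(t)=0.01-(1-\gamma)t$. In layer $A_K$, counting arrivals gives $Z\le2d^{-3/4}$. By Lemma 3(c), $\dot U\le\gamma-1+3d^{-1/4}$ whenever $U\ge d^{-1/2}$. Also $\dot u_i\ge\gamma-1$. Hence
$$u_i\ge g-\eta,\qquad R_i\le U+Z\le\max(g+2\eta,\ 2d^{-1/2}).\tag{13}$$

Define $t_1<0.023$ by $g(t_1)=4\eta$. On $[0,t_1]$ we have $u_i\ge3\eta$, $U+Z\le2\min u_i$, $R_i\le0.02$ and $0.98\le C_h\le1.02$. In each row, the guests longer than $d^{-7}$ carry proposal probability $1-o(1)$. Only other guests can beat them, and the proposal probabilities of those sum to at most $2\delta$ per column. By (F2), $\dot u_i\le-1/3$. Therefore
$$-\frac d{dt}\ln\alpha_h=\sum_i\Big(\frac{\dot v_i}{R_i}-\frac{v_i\dot u_i}{u_iR_i}\Big)\ge-\frac1{\min R_i}+\frac{C_h}{3(\max R_i)^2}\ge1\qquad\text{on }[0,t_1].\tag{14}$$

The guests at $h$ have length at most $\ell=H^*\delta/m_0$. Put $\iota=d^{-(\ln d)/10}$, which is eventually smaller than every fixed power of $1/d$. By (9) and (13),
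$$\alpha_h^\ell\le\iota\qquad\text{whenever }t\ge t_1\text{ and }C_h\ge d^{-1/4}.\tag{15}$$
For $t\le0.1$ this uses $C_h\ge0.9$ and $R_i\le6\eta$. For $t\ge0.1$ it uses $R_i\le2d^{-1/2}$.

Let $\tau$ be the first time at which $\alpha_h=\delta'$. Until then, all layers other than $A_K$ keep $W=0$, by Lemma 4(i) applied in cyclic order from $B_0$. So (12) holds until then, and (15) gives $\tau<t_1$. By (9) and (13), $\tau\ge0.01$. Lemma 5(i) now shows that $v_i>\ell$, and hence $\alpha_h^\ell=\alpha_h$, on $[\tau,t_1]$.

Let $t_2$ be the smaller of 3 and the first time at which $C_h=d^{-1/4}$. Put $T=t_2-\tau$. Since $\dot C_h\ge-1/2$, we have $T\in[1,3]$ regardless of (12). We use the profile with this $T$.

*From now on, time is measured from $\tau$.* As long as (12) holds, (14) and (15) give
$$\alpha_h\le\delta'e^{-t},\qquad\alpha_h^\ell\le\alpha_h+\iota\qquad(0\le t\le T).\tag{16}$$
By (10), $C_h$ falls at rate at least $0.44$ wherever (15) applies. So, while (12) holds, $C_h$ reaches $d^{-1/4}$ before the cap in the definition of $t_2$, and layer $A_K$ satisfies
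$$U+C_h\le2d^{-1/4}\qquad(t\ge T).\tag{17}$$

**Step 2: the wave does not return early.** Put $\sigma=d^{-8}$. In Steps 2–4, fix $H\in[\sigma,t^*]$, consider only times up to $H$, and assume
$$\alpha_{h'}\ge e^{-200}\quad\text{on }(\sigma,H).\tag{18}$$
Step 5 removes this assumption.

By Lemma 4(i) and (ii), $A_0$ is empty from time $3\sigma$ on. Let $1\le k\le K-2$, and suppose $A_{k-1}$ is empty from time $s$ on. Layer $A_k$ has $W(s)\le s$, and up to time $22s$ the guests of the next layer have length at most $22s\delta/m^+$. By Lemma 4(iii) and (i), $A_k$ is empty from time $22s$ on.

Thus $A_{K-1}$ is free from time $O(\sigma)$ on, and its $W$ is $O(\sigma)$ throughout. This proves (12) on $[0,H]$. By (13), the guests of $A_K$ have length at most $1/n_{K-1}=\delta/m_K$. So Lemma 4(iii) shows that $A_0,\dots,A_{K-1}$ are all empty from time $1/d$ on.

**Step 3: layer $B_0$ fills.** On $[0,T]$ put
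$$F(t)=\int_0^t\big(\delta-(1-2^{-m_0})\alpha_h\big).$$
By (16), $\dot F\ge\delta(1-e^{-t})\ge0$, and so $F\ge\delta t^2/8$. Lemma 3(a), (b) and (d) give $u_i\le W\le F/m_0$ for all rows of $B_0$.

By (F1) and (F2), the guests at $h$ are served at total rate at most $\alpha_h^\ell$. Hence (16) gives $\sum_iu_i\ge F-6\iota$. Subtracting the upper bounds for the other rows yields $u_i\ge F/m_0-6\iota$ for every row.

Put $s_0=H/d\ge d^{-9}$. Then $u_i\ge d^{-25}/n_0$ on $[s_0,T]$. By Lemma 5(i), all home VOQs of $B_0$ exceed $\ell'=d^{-27}/n_0$ on $[2s_0,T]$. On that interval, the columns of $B_0$ satisfy, by (10),
$$\alpha_j^{\ell'}=\alpha_j\le1-\gamma+\dot C_j,\qquad0\le C_j\le2W\le1/m_0.\tag{19}$$

**Step 4: layer $B_1$ tracks the profile.** For a row of $B_1$ and $2s_0\le s\le t\le T$, Lemma 5(ii) and (19) give
$$G(t)-G(s)\ge\int_s^t(\epsilon-d^{27}G)-1/m_0.$$
Take $s$ to be the last time in $[2s_0,t]$ at which $G\ge\epsilon d^{-27}/2$, or $s=2s_0$ if there is none. It follows that $u_i\ge G\ge d^{-28}$ on $[3s_0,T]$.

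By Lemma 5(i), all home VOQs of $B_1$ are at least $d^{-29}/4$ on $[4s_0,T]$. This exceeds $\ell_1=H/n_1$, because $K\ge7$. So (10) gives
$$\alpha_j=\alpha_j^{\ell_1}=1-\gamma+\dot C_j\qquad\text{on }[4s_0,T].\tag{20}$$

On all of $[0,H]$, layer $B_0$ has $W\le\delta H/m_0$, so its home VOQs are shorter than $\delta H/n_0$. By Lemma 3(a)–(c), layer $B_1$ therefore has $W\le\delta H$ and $C_j\le2\delta H$. With (20), this proves (T1) up to time $T$.

If $H>T$, the next three layers empty in turn. By (17), Step 2 and Lemma 4(iv), layer $A_K$ is empty from a negligible time after $T$ on. Then $\alpha_h=1$, and $B_0$ empties within a further time $2\delta H$ by Lemma 4(ii). Finally $B_1$ empties within a further negligible time by Lemma 4(iii). This proves (T2) and the rest of (T1).

**Step 5: completing the half-lap.** By Lemma 6, all of $B_1,\dots,B_K$ track the profile on $[0,H]$. For a negligible $\nu$ independent of $H$, layer $B_K$ satisfies
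$$u_i\ge f_K-\nu H,\qquad y_{ij}\le f_K+\nu H,\qquad|C_{h'}-c_K|\le\nu H.\tag{21}$$

Recall that $c_K\le100f_K$ on $(0,t^*]$, and that $f_K(t)/t$ is bounded away from zero there. So at time $H$ all rows of $B_K$ are nonempty, $\alpha_{h'}$ is continuous, and $\alpha_{h'}(H)\ge e^{-101}$ by (9).

The values $H\in[\sigma,t^*]$ satisfying (18) form a closed interval containing $\sigma$. We have just shown that it cannot end before $t^*$. Hence (18) holds for $H=t^*$.

At time $t^*$, every layer other than $B_K$ is empty. This follows from Steps 2 and 4 and (T2), since $t^*-T_{K-1}$ is bounded away from zero. By (8) and (21), $C_{h'}\ge2$. The ratios $u_i/C_{h'}$ and $U/C_{h'}$ differ negligibly from $0.01$, and $v_i\le t^*/d$. So the state lies in $C_{h'}\,\mathcal S_B(1/2)$.

The norm stays bounded away from zero along the way. Up to time 1 we have $C_h\ge0.4$, and afterwards (21) applies.

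**Step 6: perturbed initial states.** Now fix $d$, and start within distance $\omega$ of $\mathcal S_A(1/2)$. For small $\omega$, we have $\alpha_h\ge2\delta$ during an initial interval whose length does not depend on $\omega$. Every layer other than $A_K$ starts with $W=O_d(\omega)$.

By Lemma 4(i) and (ii), the layers $B_0,\dots,B_K,A_0,\dots,A_{K-1}$ empty in turn within time $O_d(\omega)$. At that time $C_h=1+O_d(\omega)$, and for small $\omega$ the state divided by $C_h$ lies in $\mathcal S_A(1)$. Steps 1–5 then lead to $c\,\mathcal S_B(1/2)$ with $c\ge2-O_d(\omega)\ge3/2$, within a bounded time and with the norm bounded away from zero.

The construction is symmetric in $A$ and $B$, so this proves Lemma 2. ∎
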